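# What Is the Eigenbasis Worth? A √κ Lower Bound for Every Diagonal and Layerwise Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioned optimizer consists of a basis and a rule applied in that basis. We ask how far a better rule can compensate for a worse basis. On $d$-dimensional Gaussian linear regression, Gauss-Newton (GN) scaling in the eigenbasis needs $\widetilde O(d)$ samples for any condition number $\kappa$. We show that every coordinatewise optimizer in the identity basis needs $\widetilde\Omega(d\sqrt\kappa)$ samples in the worst case, for $\kappa$ up to a small power of $d$. The optimizer may be nonlinear, randomized and time-varying, with unlimited memory. The same holds for layerwise methods such as Shampoo and SOAP. Accelerated SGD matches the bound up to logarithms without any preconditioner. Both statements follow from a new communication bound: two parties who each hold half of the features must exchange $\Omega(d\sqrt\kappa\log(1/\epsilon))$ bits to solve least squares to relative accuracy $\epsilon$, under any protocol.

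## 1. Introduction

Practical optimizers avoid the full GN matrix. Adam [2] and Sophia [3] treat each coordinate separately, while Shampoo [4] and SOAP [5] treat each layer separately. A recent study [1] separates the basis of a preconditioner from the scaling used inside it. It exhibits a quadratic on which the GN diagonal is constant, and hence useless, but Adam recovers the missing curvature by "auto-tuning". It closes by asking for optimizers that keep this ability at small batches. Abreu et al. [6] report that layerwise GN nearly matches full GN in language-model experiments.

These findings lead to a general question: *can a sufficiently good update rule make the basis unnecessary?*

Known lower bounds do not answer it. At small batches they concern specified updates, such as heavy ball [9] or momentum with a fixed low-rank preconditioner [10]. Lower bounds for unrestricted algorithms count matrix-vector products [11–14], and so concern full batches. They have no unrestricted analogue for samples, because $d$ samples determine the solution. In distributed optimization, bounds of $\sqrt\kappa$ rounds assume that iterates stay in a prescribed span [18, 19]. Bounds on bits either do not grow with $\kappa$ [15, 16] or use arbitrarily ill-conditioned systems [17].

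**Contributions.** We show that the answer is no, and determine the cost up to logarithms (Table 1).

- **The price of the basis (§3).** Every diagonal or layerwise optimizer needs $\widetilde\Omega((1+d/B)\sqrt\kappa)$ steps at batch size $B$. The bound on per-sample gradient evaluations survives data reuse, line searches and GN-vector products.
- **A communication bound (§4).** Two-party least squares requires $\Omega(d\sqrt\kappa\log(1/\epsilon))$ bits. To our knowledge, this is the first bound of this order for unrestricted protocols.

**Table 1.** Worst-case number of steps on Gaussian linear regression, with logarithms suppressed and $\kappa\le d^{c}$.

| Basis | Rule | Large batch ($B\ge d$) | Single sample |
|---|---|---|---|
| Eigenbasis | $\mathrm{GN}^{-1}$ | $O(1)$ | $O(d)$ |
| Eigenbasis | $\mathrm{GN}^{-1/2}$ | $O(\sqrt\kappa)$ | $O(d\sqrt\kappa)$ |
| Any | Accelerated SGD [7, 8] | $O(\sqrt\kappa)$ | $O(d\sqrt\kappa)$ |
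| Identity or layerwise | **Every rule (this paper)** | $\Omega(\sqrt\kappa)$ | $\Omega(d\sqrt\kappa)$ |

## 2. Preliminaries

As in [1], let $x\sim\mathcal N(0,\Sigma)$ and $y=\langle x,\theta^*\rangle$, with loss $\ell(\theta)=\frac12(\theta-\theta^*)^\top\Sigma(\theta-\theta^*)$. The GN matrix is $\Sigma$. Let $d=2n$, and split $x=(x_1,x_2)$ and $\theta=(\theta_1,\theta_2)$ into two blocks of size $n$. The symbols $c,C$ denote positive universal constants that may change between occurrences. The constant $\kappa_0$ is universal and sufficiently large.

**Blockwise methods.** A *blockwise method* has one processor per block. Processor $i$ sees the features $x_i$ of an unlimited i.i.d. data set, all labels, and shared randomness. It may perform any measurable computation, and it outputs $\hat\theta_i$. The processors interact by announcing $b$-bit *shared scalars*, with the next speaker determined by shared information. The *cost* $S$ is the maximum number of announced scalars.

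A per-sample gradient costs two scalars, the partial predictions $\langle x_i,\theta_i\rangle$. A per-sample GN-vector product or a global inner product also costs two. Everything inside a block is free.

Thus, when partial predictions are stored in $b$ bits, a diagonal optimizer that evaluates $N$ per-sample gradients has cost $O(N)$. So does a layerwise optimizer whose layers form the two blocks, even if it uses a full-matrix preconditioner in each layer. Unequal blocks can be handled by padding with independent irrelevant features; $n$ is then the size of the smaller block.

**The hard family.** Set $\delta=2/(\sqrt\kappa+1)$ and $z=1-\delta$. For $U,V\in SO(n)$ and a fixed unit vector $f\in\mathbb R^d$, define

$$W=\begin{bmatrix}0&V\\U&0\end{bmatrix},\qquad M=I-zW,\qquad \Sigma=M^\top M,\qquad \theta^*=M^{-1}f. \tag{1}$$

Since $W$ is orthogonal, the singular values of $M$ lie in $[\delta,1+z]$. Hence $\Sigma$ has condition number at most $\kappa$, and

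$$\ell(\theta)=\tfrac12\|M\theta-f\|^2\ge\tfrac12\delta^2\|\theta-\theta^*\|^2,\qquad \ell(0)=\tfrac12,\qquad \|\theta^*\|\le1/\delta .$$

Both diagonal blocks of $\Sigma$ equal $(1+z^2)I$. Giving the optimizer the exact GN diagonal, or both exact GN blocks, therefore changes none of our bounds.

## 3. Linear regression: no diagonal rule replaces the basis

### 3.1. Finite precision: every blockwise method

**Theorem 1.** *Let $\kappa_0\le\kappa\le d^c$ and $d^{-c}\le\epsilon\le\frac12$. Suppose a blockwise method achieves $\mathbb E\,\ell(\hat\theta)\le\epsilon\,\ell(0)$ for every $\theta^*$ and every $\Sigma$ of condition number at most $\kappa$. Then*

$$S\ \ge\ \frac{c\,d\sqrt\kappa\,\log(1/\epsilon)}{b}.$$

Some restriction on precision is necessary, since one real number can encode a whole matrix. Some restriction on $\kappa$ is also necessary, since $O(d^2)$ scalars suffice to share $O(d)$ complete samples.

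### 3.2. Exact arithmetic: every batch size

An inverse-polynomial amount of label noise can replace the precision assumption. Let $y=\langle x,\theta^*\rangle+\mathcal N(0,\sigma^2)$, and keep $\ell$ as the excess loss.

At step $t$, a *streaming blockwise optimizer* draws $B$ fresh samples and obtains their exact residuals $\langle x,\theta^{(t)}\rangle-y$. Block $i$ of the next iterate is any measurable function of the features $x_i$ seen so far, all residuals so far, and shared randomness. This includes Adam with any hyperparameters and schedule.

**Theorem 2.** *Let $\kappa\ge\kappa_0$, $d^{-c}\le\epsilon\le1/\kappa$, $0<\sigma\le1$ and $R\ge1$. Suppose that on every instance (1), a streaming blockwise optimizer satisfies $\mathbb E\|\theta^{(t)}\|^2\le R^2$ for $t\le T$, and $\mathbb E\,\ell(\theta^{(T)})\le\epsilon\,\ell(0)$. Then*

$$T\ \ge\ c\Big(1+\frac dB\Big)\sqrt\kappa\;\frac{\log(1/\epsilon)}{\log(dBR/\sigma)}.$$

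Both theorems are proved in Appendix A.

**Tightness.** Accelerated SGD uses only scalar coefficients. On Gaussian inputs it reaches any polynomial accuracy above its noise floor in $\widetilde O(d\sqrt\kappa)$ single-sample steps [7, Theorem 1]. With noiseless labels, its mini-batch form needs $\widetilde O((1+d/B)\sqrt\kappa)$ steps [8].

In contrast, $\mathrm{GN}^{-1}$ in the eigenbasis needs $O(d\log(1/\epsilon))$ samples [1]. Estimating the basis does not change this, because the sample covariance of $O(d)$ inputs approximates $\Sigma$ within a constant factor with high probability. The basis is therefore worth a factor $\widetilde\Theta(\sqrt\kappa)$ in the worst case.

## 4. Two-party regression: $d\sqrt\kappa$ bits per halving of the error

**Setup.** Alice holds $U$ and Bob holds $V$. These are independent and Haar distributed on $SO(n)$. The parties run a randomized protocol with any number of rounds and at most $L$ bits in total. Each block of the estimate $\hat\theta$ is then output by one of them.

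**Theorem 3 (Communication lower bound).** *Let $\kappa\ge\kappa_0$ and $d^{-c}\le\epsilon\le1/\kappa$. If $\mathbb E\|\hat\theta-\theta^*\|^2\le5\epsilon/\delta^2$, and in particular if $\mathbb E\,\ell(\hat\theta)\le\epsilon\,\ell(0)$, then*

$$L\ge c\,d\sqrt\kappa\log(1/\epsilon).$$

We outline the argument here and give the proofs in Appendix B. Throughout, $n$ exceeds a universal constant and $\delta\le1/8$.

**The public solution.** Once the randomness is fixed, each partial transcript corresponds to a rectangle $\mathcal R=\mathcal A\times\mathcal B$. Conditionally on $\mathcal R$, the matrices $U$ and $V$ remain independent. For a rectangle of positive probability, define

$$k=\tfrac1n\log\tfrac1{\Pr(\mathcal R)},\quad \bar W=\mathbb E_{\mathcal R}W,\quad \bar\theta=(I-z\bar W)^{-1}f,\quad D=I-\bar W^\top\bar W .$$

We write $\bar U,\bar V$ for the blocks of $\bar W$. Note that $\|\bar W\|\le1$ and $\|\bar\theta\|\le1/\delta$.

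**Lemma 4.** *Every such rectangle satisfies $\|\bar W\|_F^2\le Ck$, $D\succ0$, and $-\log\det D\le Ck$.*

Put $\lambda=n^{-1/3}$. Call $\mathcal R$ *pinned* if $u^\top Uu'$ and $u^\top Vu'$ have conditional variance at most $\lambda$ for all unit vectors $u,u'$. By independence, this implies

$$\operatorname{Var}_{\mathcal R}(a^\top Ww)\le\lambda\|a\|^2\|w\|^2\qquad\text{for all }a,w\in\mathbb R^d. \tag{2}$$

A few extra bits make any transcript pinned, as in the correlation-rounding arguments of [20, 21]. The main step is that averaging and inversion nearly commute on a pinned rectangle.

**Lemma 5.** *On a pinned rectangle, every unit vector $a$ satisfies*

$$\mathbb E_{\mathcal R}\,|\langle a,\theta^*-\bar\theta\rangle|\le C\delta^{-5}(1+\sqrt k)\,n^{-1/6}.$$

An exact mean-value property of this kind is known for the Poisson-kernel ensembles of scattering theory [22]. Lemma 5 applies to arbitrary sets $\mathcal A$ and $\mathcal B$ that form a pinned rectangle.

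**Only a small part of the error is exposed.** Let $\gamma=1-z^2\le2\delta$, $o=f/\gamma$ and $r_0=z/\gamma\le1/\delta$. Expanding $\|\bar\theta-f\|^2=z^2\|\bar W\bar\theta\|^2$ gives

$$v:=r_0^2-\|\bar\theta-o\|^2=\frac{z^2}{\gamma}\,\bar\theta^\top D\bar\theta\ \ge0. \tag{3}$$

The same identity with $W$ in place of $\bar W$ gives $\|\theta^*-o\|=r_0$. By Lemma 5, $v$ therefore approximates the conditional variance of $\theta^*$.

Messages move $\bar\theta$ by revealing part of $zW\bar\theta$. By (3), that vector has conditional variance only $\gamma v$. Lemma 4 charges order $n$ bits, on average over the protocol, for revealing a constant fraction of it. This leads to the following bound.

**Proposition 6.** *Let $K=\max\{1/\delta,L/n\}$. Every estimate $\tilde\theta$ computed from an $L$-bit transcript and the randomness satisfies*

$$\mathbb E\|\tilde\theta-\theta^*\|^2\ \ge\ \frac1{8\delta}\exp\Big(-\frac{C\delta L}{n}\Big)-K^Cn^{-1/18}.$$

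## 5. Discussion

Auto-tuning can help on particular covariances, as [1] shows. Our results say that no diagonal or layerwise form of it improves the worst-case rate of accelerated SGD beyond logarithms. At batch size one, the best rule in the identity basis has the same worst-case rate as $\mathrm{GN}^{-1/2}$ without momentum in the eigenbasis, which [1] identifies with idealized Adam.

The matrix $M$ is also split between the parties by rows. Theorem 3 therefore applies to data-parallel minimization of a sum of two convex quadratics, the setting of [15].

Two questions remain. Our exponent $c$ is small, and we expect the bound to persist until $\sqrt\kappa$ is nearly $d$. We also restrict communication between blocks rather than memory, so the memory-sample question of [27] is not settled here.

## References

[1] Anonymous. Adam or Gauss-Newton? A comparative study in terms of basis alignment and SGD noise. Under review, Workshop on High-dimensional Learning Dynamics, 2026.

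[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] H. Liu, Z. Li, D. Hall, P. Liang, T. Ma. Sophia: A scalable stochastic second-order optimizer for language model pre-training. ICLR, 2024.

[4] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

[5] N. Vyas et al. SOAP: Improving and stabilizing Shampoo using Adam. arXiv:2409.11321.

[6] N. Abreu, N. Vyas, S. Kakade, D. Morwani. The potential of second-order optimization for LLMs: A study with full Gauss-Newton. arXiv:2510.09378.

[7] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.

[8] C. Liu, M. Belkin. Accelerating SGD with momentum for over-parameterized learning. ICLR, 2020.

[9] D. Morwani, A. Meterez, P. Nair, S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.

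[10] H. Wan, C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755.

[11] M. Simchowitz. On the random complexity of minimizing a convex quadratic function. arXiv, 2018.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[13] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[14] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[15] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[16] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[17] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.

[18] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

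[19] Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. AAAI, 2017.

[20] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[21] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[22] P. Mello, P. Pereyra, T. Seligman. Information theory and statistical nuclear reactions I. Ann. Phys., 1985.

[23] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[24] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

[25] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[26] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

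[27] V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

## Appendix A. From optimizers to protocols

Write $M=[M_1\ M_2]$ in column blocks. Alice knows $M_1$ and Bob knows $M_2$. For a public $\xi\sim\mathcal N(0,I_d)$, set

$$x_i=M_i^\top\xi,\qquad y=\langle\xi,f\rangle. \tag{4}$$

Then $x\sim\mathcal N(0,\Sigma)$ and $y=\langle x,\theta^*\rangle$. The parties can thus generate their halves of an unlimited data set without communicating.

### A.1. Proof of Theorem 1

**Proof** Let $m=\lceil\log\kappa/\log(1/\epsilon)\rceil$, $\epsilon'=\epsilon^m$ and $\rho=(\epsilon')^2$. Then $\epsilon/\kappa\le\epsilon'\le1/\kappa$ and $m\le1+\log_2\kappa$. Taking $c$ small enough puts $\epsilon'$ in the range of Theorem 3.

The parties perform $m$ rounds of iterative refinement, starting from $f_0=f$. In round $j=0,\dots,m-1$ they run the method on fresh data (4), with the public vector $f_j$ in place of $f$. Its output $\theta^{[j]}$ satisfies

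$$\mathbb E\big[\|M\theta^{[j]}-f_j\|^2\mid U,V,f_j\big]\le\epsilon\|f_j\|^2 .$$

Each party announces $M_i\theta_i^{[j]}$ rounded to the lattice $(\rho/\sqrt d)\mathbb Z^d$. They subtract both announcements from $f_j$ to obtain $f_{j+1}$. The total rounding error in a round has norm at most $\rho$. Hence

$$\|f_{j+1}\|_{L^2}\le\sqrt\epsilon\,\|f_j\|_{L^2}+\rho,\qquad\text{so}\qquad \|f_j\|_{L^2}\le\epsilon^{j/2}+4\rho .$$

The sum $\hat\theta=\sum_j\theta^{[j]}$ therefore satisfies

$$\|M\hat\theta-f\|_{L^2}\le\sqrt{\epsilon'}+(m+4)\rho\le2\sqrt{\epsilon'} .$$

To bound the worst-case length, abort and output zero if any block $\theta_i^{[j]}$ has norm above $1/\rho$. Since $\|\theta^{[j]}\|_{L^2}\le4/\delta$, this has probability at most $16m\rho^2/\delta^2\le\epsilon'$. The expected squared error is then at most $5\epsilon'/\delta^2$.

By a volume bound, each announcement takes one of at most $(C/\rho^2)^d$ values. Theorem 3 gives

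$$m\big(Sb+Cd\log(1/\epsilon')\big)\ge c\,d\sqrt\kappa\log(1/\epsilon').$$

As $\log(1/\epsilon')=m\log(1/\epsilon)$, this says $Sb\ge d\log(1/\epsilon)(c\sqrt\kappa-Cm)$. The claim follows for large $\kappa_0$. ∎

### A.2. Proof of Theorem 2

**Proof** We may assume $T\le d^2$. Set $\rho=(\sigma/(dBR))^4$. The parties generate features by (4) and use public label noise. They simulate each step in the cheaper of two ways:

- They announce the $2B$ partial predictions to accuracy $\rho$.
- They announce the two vectors $M_i\theta_i^{(t)}$ to Euclidean accuracy $\rho$, and take inner products with the fresh public vectors $\xi$.

They abort if a quantity to be announced has norm above $1/\rho$. Each step costs $O(\min\{B,d\}\log(1/\rho))$ bits.

We couple the features and residuals seen by the true and simulated optimizers. Suppose they have agreed so far. Given the new features, each true residual and its simulated counterpart are Gaussian with variance $\sigma^2$. Their means differ by at most $2\rho$ in expected absolute value. They can therefore be coupled to agree except with probability $2\rho/\sigma$.

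In the true process, each quantity to be announced has second moment at most $4R^2$. The probability of any disagreement or abort is thus at most

$$2TB\rho/\sigma+8TBR^2\rho^2\le10/d^2 .$$

Finally, each party projects its output block onto the ball of radius $1/\delta$. This cannot increase the error, and it bounds the total squared error by $8/\delta^2$. The protocol has expected squared error at most $(\epsilon+80/d^2)/\delta^2\le5\epsilon/\delta^2$. Theorem 3 now gives

$$T\min\{B,d\}\log(1/\rho)\ge c\,d\sqrt\kappa\log(1/\epsilon),$$

which implies the claim. ∎

## Appendix B. Proof of Theorem 3 (communication lower bound)

Haar measure on $SO(n)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ [23, Chapter 5]. We use two standard consequences.

- **Poincaré inequality.** A function that is 1-Lipschitz in Frobenius norm has variance at most $C/n$.
- **Transport inequality [24].** If $U$ has relative entropy $H$ with respect to Haar measure, it can be coupled with a Haar matrix $U_0$ so that $\mathbb E\|U-U_0\|_F^2\le CH/n$.

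Haar measure conditioned on a set $\mathcal A$ has $H=\log(1/\Pr(\mathcal A))$.

### B.1. Proof of Lemma 4

**Proof** It suffices to treat $\bar U$, for which $\Pr(\mathcal A)\ge e^{-nk}$. The transport coupling and $\mathbb EU_0=0$ give

$$\|\bar U\|_F^2=\|\mathbb E(U-U_0)\|_F^2\le Ck .$$

Let $\bar Uu_i=s_iu_i'$ be a singular value decomposition with $s_1\ge s_2\ge\cdots$, and put $t_i=1-s_i^2$. Each $t_i$ is positive, because the event $Uu_i=u_i'$ has Haar measure zero.

Fix a small universal $t_*\le1/2$, and let $r$ count the indices with $t_i\le t_*$. Then $r\le2\|\bar U\|_F^2\le Ck$, and

$$\sum_{i>r}\log(1/t_i)\le C\sum_is_i^2\le Ck .$$

Let $r'=\min\{r,\lfloor n/2\rfloor\}$. For $i\le r'$, consider the event $\mathcal E_i=\{\|Uu_i-u_i'\|^2\le4t_i\}$. Since $\mathbb E_{\mathcal A}\|Uu_i-u_i'\|^2=2(1-s_i)\le2t_i$, we have $\Pr_{\mathcal A}(\mathcal E_i)\ge1/2$.

Under Haar measure, given $Uu_1,\dots,Uu_{i-1}$, the vector $Uu_i$ is uniform on a unit sphere of dimension $n-i\ge n/2$. The conditional probability of $\mathcal E_i$ is therefore at most $(C\sqrt{t_i})^{n/2}\le t_i^{n/8}$, provided $t_*$ is small enough. Hence

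$$Z=\prod_{i\le r'}\big(1+t_i^{-n/8}\mathbf 1_{\mathcal E_i}\big)$$

has Haar expectation at most $2^{r'}$. By Jensen's inequality,

$$\frac n{16}\sum_{i\le r'}\log(1/t_i)\le\mathbb E_{\mathcal A}\log Z\le\log\mathbb E_{\mathcal A}Z\le nk+r'\log2 .$$

The first $r'$ terms contribute at least a third of $\sum_{i\le r}\log(1/t_i)$. The full sum is thus at most $Ck$. ∎

### B.2. Two chains driven by one Haar matrix

We reveal a random matrix along adaptively chosen vectors, in the manner of [25].

**Lemma 7.** *Fix $V,V'\in SO(n)$ and unit vectors $q,q'$, and let $O$ be Haar distributed. For every $j\ge1$,*

$$\big\|\langle q',(VO)^jq\rangle\big\|_{L^2}\le Cj^{3/2}n^{-1/2}, \tag{5}$$

$$\big\|\langle(VO)^jq,(V'O)^jq'\rangle\big\|_{L^2}\le Cj^{3/2}n^{-1/2}+2|\operatorname{Tr}(V^\top V')|/n. \tag{6}$$

**Proof** We may assume $j\le n/8$, since otherwise both bounds exceed one. Interleave the chains by setting $w_{2i-1}=(VO)^iq$ and $w_{2i}=(V'O)^iq'$ for $i\ge0$. Let $\Pi_i$ project onto the span of $w_{-1},\dots,w_i$. For $i\ge1$, put $\alpha_i=\|\Pi_{i-1}w_i\|$. The inner products in (5) and (6) are bounded in absolute value by $\alpha_{2j-1}$ and $\alpha_{2j}$, respectively.

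Fix $1\le i\le2j$ and condition on $Ow_{-1},\dots,Ow_{i-1}$. This determines $w_{-1},\dots,w_{i+1}$. By Haar invariance, $O(I-\Pi_{i-1})w_i$ is conditionally uniform on a centered sphere of radius at most one, in a subspace of dimension at least $n/2$. The other part of $Ow_i$ has norm $\alpha_i$. Since $w_{i+2}$ is a fixed rotation of $Ow_i$, and $\Pi_{i+1}$ has rank at most $i+3$,

$$\|\alpha_{i+2}\|_{L^2}\le\|\alpha_i\|_{L^2}+\sqrt{2(i+3)/n}. \tag{7}$$

Each of $w_1,w_2$ is uniform on the unit sphere. So $\alpha_1$ and $\|\Pi_0w_2\|$ have $L^2$ norm at most $\sqrt{2/n}$. Moreover,

$$\alpha_2\le\|\Pi_0w_2\|+2|\langle w_1,w_2\rangle|+2\alpha_1 .$$

This is immediate if $\alpha_1>1/2$. Otherwise it follows from Gram–Schmidt, since $\|(I-\Pi_0)w_1\|\ge1/2$.

Finally, $\langle w_1,w_2\rangle=q^\top O^\top V^\top V'Oq'$ has mean $\langle q,q'\rangle\operatorname{Tr}(V^\top V')/n$. It is 2-Lipschitz in $O$, so its variance is at most $C/n$. Summing (7) separately over odd and even indices proves both bounds. ∎

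### B.3. Proof of Lemma 5

**Proof** Draw $(U,V)$ from the rectangle. Choose transport couplings $(U,U_0)$ and $(V,V_0)$ independently of each other. Put $P=U-U_0$ and $Q=V-V_0$, so that

$$\mathbb E\|P\|_F^2+\mathbb E\|Q\|_F^2\le Ck .$$

Form $W_0$ from $U_0,V_0$ as in (1), and let $E=W-W_0$. Define

$$s=z(W-\bar W)\bar\theta,\qquad \phi=\sum_{i\ge0}z^iW_0^is .$$

We have $(I-zW)\bar\theta=f-s$ and $(I-zW)\phi=s-zE\phi$. Therefore

$$\theta^*-\bar\theta=\phi+z(I-zW)^{-1}E\phi. \tag{8}$$

We claim that for all $i\ge0$,

$$\mathbb E|\langle a,W_0^is\rangle|+\mathbb E\|EW_0^is\|\le C\delta^{-1}(1+\sqrt k)(1+i)^2n^{-1/6}. \tag{9}$$

The lemma follows from (8) and (9), because $\sum_iz^i(1+i)^2\le2\delta^{-3}$ and $\|(I-zW)^{-1}\|\le1/\delta$.

Write $s=(q,p)$, where $q=z(V-\bar V)\bar\theta_2$ and $p=z(U-\bar U)\bar\theta_1$. By symmetry it suffices to prove (9) for $(q,0)$. The vector $q$ depends only on $V$, and

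$$\|q\|\le2/\delta,\qquad \mathbb E\,qq^\top\preceq\lambda\delta^{-2}I,$$

where the second bound uses pinning. Also,

$$W_0^{2j}(q,0)=\big((V_0U_0)^jq,\,0\big),\qquad W_0^{2j+1}(q,0)=\big(0,\,V_0^\top(V_0U_0)^{j+1}q\big).$$

For the first term of (9), use the covariance bound when $i=0$. When $i\ge1$, condition on $(V,V_0)$ and apply (5) with $O=U_0$.

For the second term there are three cases.

**Case 1: $i=0$.** Since $P$ and $q$ are independent, $\mathbb E\|Pq\|^2\le Ck\lambda\delta^{-2}$.

**Case 2: $i=2j+1$.** Condition on $(V,V_0)$ and apply (5) to each row of $QV_0^\top$. This gives

$$\mathbb E\|QV_0^\top(V_0U_0)^{j+1}q\|^2\le Ck\delta^{-2}(j+1)^3/n .$$

**Case 3: $i=2j\ge2$.** We must bound $Pw$, where $w=(V_0U_0)^jq$. Here $P$ may depend on $U_0$ and $q$ may depend on $V_0$, so we duplicate Bob.

Let $(V',V_0')$ be an independent copy of his pair, with corresponding vector $q'$. Put $w'=(V_0'U_0)^jq'$ and $G=\mathbb E[ww^\top\mid U,U_0]$. Then

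$$\mathbb E[\|Pw\|^2\mid U,U_0]\le\|P\|_F^2\|G\|_F,\qquad \mathbb E\|G\|_F^2=\mathbb E\langle w,w'\rangle^2 .$$

Given both copies of Bob, $U_0$ is still Haar distributed. Also, $V_0^\top V_0'$ is Haar distributed, so $\mathbb E\operatorname{Tr}(V_0^\top V_0')^2=1$. Thus (6) yields $\mathbb E\|G\|_F^2\le C\delta^{-4}j^3/n$. By Cauchy–Schwarz,

$$\mathbb E\|Pw\|\le(\mathbb E\|P\|_F^2)^{1/2}(\mathbb E\|G\|_F^2)^{1/4}\le C\sqrt k\,\delta^{-1}j^{3/4}n^{-1/4}.$$

The three cases prove (9). ∎

### B.4. Proof of Proposition 6

**Proof** Fix all randomness other than $(U,V)$. Pad the protocol to exactly $L$ bits, and discard nodes of probability zero. The proof has five parts.

**Part 1: pinning the protocol.** The root is pinned, since the relevant variances equal $1/n$. After each original bit, its sender adds bits until the rectangle is pinned again.

Suppose the sender is Alice, and $F=u^\top(U-\bar U)u'$ has variance above $\lambda$ for some unit $u,u'$. The parties fix such a pair as a function of the node, and Alice announces $\mathbf 1\{F>0\}$. Bob's conditional law is unchanged.

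Since $|F|\le2$, the expected squared Frobenius change in $\bar U$ caused by this bit is at least

$$\mathbb E\big(\mathbb E[F\mid\mathbf 1\{F>0\}]\big)^2\ge(\mathbb E|F|)^2\ge\lambda^2/4 .$$

The matrices $\bar W$ form a martingale that starts at zero and satisfies $\|\bar W\|_F^2\le2n$. Hence the number $N$ of added bits has finite expectation, and the extended protocol terminates almost surely.

Its transcripts are prefix-free, so their entropy is at most $L+\mathbb EN$. That entropy equals $n\,\mathbb Ek$ at the final node. By Lemma 4,

$$\frac{\lambda^2}{4}\mathbb EN\le\mathbb E\|\bar W_{\rm final}\|_F^2\le\frac{C(L+\mathbb EN)}n .$$

As $\lambda^2n=n^{1/3}$ is large, $\mathbb EN\le L$. The quantity $k$ is nondecreasing along each path, so at every stopping time,

$$\mathbb Ek\le2L/n\le2K. \tag{10}$$

**Part 2: epochs.** Let $\bar W(t)$ be the conditional mean after $t$ original bits and their added bits. Set $h=n^{-1/18}$ and $J=\lceil h^{-2}\rceil$. Let $\tau_0=0$. Define $\tau_{j+1}$ as the first $t>\tau_j$ with

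$$\|\bar W(t)-\bar W(\tau_j)\|_F^2\ge h,$$

or as $L$ if there is no such $t$.

A subscript $j$ will refer to the pinned rectangle at time $\tau_j$, and $\mathbb E_j$ to conditional expectation on it. Put $\Delta_j=\bar W_{j+1}-\bar W_j$. Orthogonality of martingale increments, Lemma 4 and (10) give

$$\sum_{j<J}\mathbb E\|\Delta_j\|_F^2\le CK,\qquad \Pr(\tau_J<L)\le\frac{CK}{Jh}\le CKh. \tag{11}$$

Only one of $\bar U,\bar V$ changes in the last step of an epoch. So at least one of the two off-diagonal blocks of $\Delta_j$ has Frobenius norm at most $\sqrt h$. Each nonzero block of $\Delta_j^2$ is a product of these two blocks. Hence

$$\|\Delta_j^2\|\le\sqrt h\,\|\Delta_j\|_F. \tag{12}$$

By (2) and conditional Jensen, every vector $a$ determined at time $\tau_j$ satisfies

$$\mathbb E_j\langle a,\Delta_j\bar\theta_j\rangle^2\le\lambda\delta^{-2}\|a\|^2. \tag{13}$$

**Part 3: progress in one epoch.** Define

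$$X_j=z^2\|\Delta_j\bar\theta_j\|^2,\qquad Y_j=\min\{X_j,\gamma v_j\}.$$

We show that there are random variables $\rho_j\ge0$ such that

$$v_{j+1}\ge v_j-2Y_j-\rho_j,\qquad \sum_{j<J}\mathbb E\rho_j\le\zeta:=K^Cn^{-1/18}. \tag{14}$$

By (3),

$$v_j-v_{j+1}=2\langle\bar\theta_j-o,\bar\theta_{j+1}-\bar\theta_j\rangle+\|\bar\theta_{j+1}-\bar\theta_j\|^2 .$$

The vector $\bar\theta_j-o$ has norm at most $1/\delta$ and is known at both ends of the epoch. Write

$$\bar\theta_{j+1}-\bar\theta_j=(\theta^*-\bar\theta_j)-(\theta^*-\bar\theta_{j+1}),$$

and apply Lemma 5 at each end. With (10), the inner product has expected absolute value at most $K^Cn^{-1/6}$.

For the squared norm we use

$$\bar\theta_{j+1}-\bar\theta_j=z\Delta_j\bar\theta_j+z^2(I-z\bar W_{j+1})^{-1}\big(\bar W_j\Delta_j+\Delta_j^2\big)\bar\theta_j,$$

which is checked by multiplying by $I-z\bar W_{j+1}$. Together with (12), it implies

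$$\|\bar\theta_{j+1}-\bar\theta_j\|^2\le2X_j+4\delta^{-2}\|\bar W_j\Delta_j\bar\theta_j\|^2+4\delta^{-4}h\|\Delta_j\|_F^2 .$$

Applying (13) to the rows of $\bar W_j$ bounds the expected middle term by $K^C\lambda$. By (11), the expectations of the last terms sum to at most $K^Ch$.

It remains to replace $X_j$ by $Y_j$. Expanding $\|(\bar W_j+\Delta_j)\bar\theta_j\|^2\le\|\bar\theta_j\|^2$ and using (3) gives

$$X_j\le\gamma v_j+2|\langle\bar W_j\bar\theta_j,\Delta_j\bar\theta_j\rangle| .$$

So (13) gives $\mathbb E(X_j-Y_j)\le2\sqrt\lambda\,\delta^{-2}$.

The total expected error is at most $K^C(Jn^{-1/6}+h)$. Since $J\le2n^{1/9}$, this proves (14).

**Part 4: charging progress to bits.** We use a log-determinant potential, as in [26]. Let $\Psi_j=-\log\det D_j$ and

$$\Gamma_j=\mathbb E_j\Delta_j^\top\Delta_j=D_j-\mathbb E_jD_{j+1}\succeq0 .$$

Concavity of $\log\det$ gives $\operatorname{Tr}(D_j^{-1}\Gamma_j)\le\mathbb E_j\Psi_{j+1}-\Psi_j$. Also, $\Gamma_j\preceq\operatorname{Tr}(D_j^{-1}\Gamma_j)D_j$. By (3),

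$$\mathbb E_jY_j\le z^2\bar\theta_j^\top\Gamma_j\bar\theta_j\le\gamma v_j\big(\mathbb E_j\Psi_{j+1}-\Psi_j\big). \tag{15}$$

Because $\gamma\le1/4$, we have $2Y_j\le v_j/2$. The map $t\mapsto\log(t+\zeta)$ is increasing and $(1/\zeta)$-Lipschitz on $[0,\infty)$. Using (14) and the bound $\log(1-t)\ge-2t$ on $[0,1/2]$,

$$\log(v_{j+1}+\zeta)\ge\log(v_j+\zeta)-\frac{4Y_j}{v_j+\zeta}-\frac{\rho_j}{\zeta}.$$

Sum over $j<J$ and take expectations. By (14), (15) and $\Psi_0=0$,

$$\mathbb E\log(v_J+\zeta)\ge\log v_0-4\gamma\,\mathbb E\Psi_J-1 .$$

At the root, $v_0=z^2/\gamma\ge3/(8\delta)$. Lemma 4 and (10) give $\mathbb E\Psi_J\le CL/n$. Jensen's inequality now yields

$$\mathbb Ev_J\ge\frac1{8\delta}e^{-C\delta L/n}-\zeta. \tag{16}$$

**Part 5: the estimation error.** Let $\mu$ be the conditional mean of $\theta^*$ at the final node. Since $\|\theta^*-o\|=r_0$, every estimate determined at this node has conditional squared error at least $r_0^2-\|\mu-o\|^2$.

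Lemma 5 and (10) give $\mathbb E\|\mu-\bar\theta_{\rm final}\|\le K^Cn^{-1/6}$. Both vectors lie within distance $r_0$ of $o$. Hence

$$\mathbb E\|\tilde\theta-\theta^*\|^2\ge\mathbb Ev_{\rm final}-K^Cn^{-1/6}\ge\mathbb Ev_J-r_0^2\Pr(\tau_J<L)-K^Cn^{-1/6}.$$

Substituting (11) and (16) finishes the proof. ∎

### B.5. Proof of Theorem 3

**Proof** We may assume $L\le d\sqrt\kappa\log(1/\epsilon)$.

First make the estimate public. Each output block is projected onto the ball of radius $1/\delta$, which does not increase its error. Its owner then announces the nearest point of a $(\sqrt\epsilon/\delta)$-net of that ball, chosen to have at most $(3/\sqrt\epsilon)^n$ points. The resulting estimate has expected squared error at most $14\epsilon/\delta^2$, and the new protocol has length

$$L'\le L+Cn\log(1/\epsilon).$$

For this protocol, $K\le C\sqrt\kappa\log(1/\epsilon)\le1/\epsilon$. If $c$ is small enough, $\epsilon\ge d^{-c}$ implies $K^Cn^{-1/18}\le\epsilon$. Proposition 6 therefore gives

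$$\frac{15\epsilon}{\delta^2}\ge\frac1{8\delta}e^{-C\delta L'/n}.$$

Since $\delta\ge\kappa^{-1/2}\ge\sqrt\epsilon$ and $\epsilon\le1/\kappa_0$,

$$\frac{C\delta L'}n\ge\log\frac{\delta}{120\epsilon}\ge\frac14\log\frac1\epsilon .$$

Thus $L'\ge c\,n\sqrt\kappa\log(1/\epsilon)$. For large $\kappa_0$, the extra $Cn\log(1/\epsilon)$ bits account for at most half of this bound, and the theorem follows. ∎
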